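# On approximating minimum distances of CSS codes with checks of weight four

Claude

*Autonomous unpublished manuscript*

## Abstract

Grigorescu, Jha and Samperton prove that the distance of a CSS code is hard to approximate by taking the hypergraph product of a classical code with a repetition code. After a standard sparsification, their reduction rules out every constant approximation factor for checks of weight five. For checks of weight three the problem is trivial. We ask what happens at weight four, and show that the problem is APX-complete.

Our main result is a polynomial-time algorithm that approximates, within an absolute constant factor, the distance of every CSS code given by checks of weight at most four. It assumes nothing about geometry or qubit degrees. The constant is very large. The algorithm rests on a structure theorem: once the distance exceeds a constant, single-qubit measurements turn the code into one in which each qubit lies in at most two checks of each type, while changing the distance by a bounded factor. The same theorem gives a polynomial-time decoder for errors of weight up to a constant fraction of the distance. Conversely, at weight four it is NP-hard to approximate the distance within some factor larger than one, or within an additive term $\tau\sqrt n$ for some $\tau>0$.

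## 1. Introduction

The distance of a quantum code determines how many errors it can correct, and the weight of its checks determines how difficult they are to measure. Computing the distance is NP-hard, even approximately. This was shown by Kapshikar and Kundu [KK23], and a direct reduction to CSS codes was given by Grigorescu, Jha and Samperton [GJS25]. Neither reduction bounds the check weight. In this paper we determine how the difficulty of the problem for CSS codes depends on that weight.

### 1.1 The Setup

The reduction of [GJS25] sends a parity-check matrix $H$ to its hypergraph product with a repetition code. This adds at most two to the row and column weights of $H$. The classical problem is already hard when those weights are three, so the quantum problem is hard at weight five. When the weights of $H$ are two, the product has weight four, but the classical problem is easy.

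Does this threshold belong to the hypergraph product, or to the problem? That is:

> *How well can one approximate the distance of an arbitrary CSS code whose checks have weight at most four?*

Weight four is the only case in doubt, since at weight three the distance is at most two [WLL+26, WHH+26]. Surface codes suggest that weight four should be easy. However, a general code of weight four comes with no surface, and a qubit may lie in many checks. This freedom is enough for hardness. Throughout, codes encode at least one logical qubit.

**Theorem 1 (Informal).** *For CSS codes with checks of weight at most four, approximating the distance is NP-hard within some constant factor, and within some constant multiple of $\sqrt n$ additively. At weight five it is NP-hard within every constant factor.*

The weight-five part combines standard tools and is included for contrast. Our main result shows that the gap at weight four cannot be amplified to every constant, unless $\mathsf P=\mathsf{NP}$.

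**Theorem 2 (Informal).** *There is an absolute constant $\Gamma$ such that, for every CSS code given by checks of weight at most four, one can in polynomial time find a logical operator of weight at most $\Gamma d$ and correct all errors of weight less than $d/\Gamma$.*

This gives the following classification.

| Check weight | Finding a minimum-weight logical operator of a CSS code |
|---|---|
| at most 3 | polynomial time [WLL+26] |
| 4 | APX-complete |
| at least 5 | no constant factor unless $\mathsf P=\mathsf{NP}$ |

Call a CSS code *graphlike* if each qubit lies in at most two $X$-checks and at most two $Z$-checks. The distance of such a code is found by shortest paths. Theorem 2 is a consequence of the following statement.

**Theorem 3 (Informal).** *A CSS code with checks of weight at most four and distance above an absolute constant can be made graphlike by measuring an efficiently computable set of qubits. The measurements preserve the number of logical qubits and change the distance by at most a constant factor.*

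The proof repeatedly measures qubits whose removal keeps the check weight at four. Each parallel round may lose a constant factor in the distance, so we must finish in a bounded number of rounds. The main step shows that wherever no qubit can be removed, the qubits lying in three checks of one type are too sparse to form long chains. It is a discrete argument in the spirit of volume comparison and the Gauss–Bonnet theorem, carried out without an underlying surface.

### 1.2 Related Work

Ostrovsky [Ost26] and Kapshikar [Kap26] recently obtained hardness with an additive gap linear in the length. Both note that their results do not cover bounded check weight. Minimum-weight decoding is NP-hard for some topological codes [WT26, GWK26], but there the hard instance is encoded in the syndrome.

The closest work to Theorem 3 is that of Wang, Liu, Li, Kubica and Gu [WLL+26]. They consider weight-four CSS codes of distance greater than two in which every qubit lies in *exactly two* checks of each type. They show that these are surface codes, up to disentangled qubits. Such codes are graphlike by assumption, and our task is to do without any degree assumption. Aharonov, Kenneth and Vigdorovich [AKV18] also reach surface codes by removing qubits, for commuting Hamiltonians given on a two-dimensional complex. We know of no earlier hardness result or constant-factor algorithm for the distance of general weight-four CSS codes.

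### 1.3 Organization

Section 2 fixes notation and describes the effect of measurements. Theorem 1 is proved in Section 3, and Theorems 3 and 2 in Section 4. Section 5 discusses what remains open. The results we quote are stated in the Appendix.

## 2. Preliminaries

### 2.1 CSS codes and their distance problems

We identify vectors over $\mathbb F_2$ with sets of qubits, so that $+$ is symmetric difference. A CSS code on $n$ qubits is given by matrices with $H_XH_Z^T=0$. Their rows are the *$X$-checks* and *$Z$-checks*, so checks of different types share an even number of qubits.

Let $S_X,S_Z$ be the row spaces, whose elements are *stabilizers*, and put $N_X=S_Z^\perp$ and $N_Z=S_X^\perp$. The *logical operators* are the elements of $N_X\setminus S_X$ and $N_Z\setminus S_Z$. Their minimum weights are $d_X$ and $d_Z$, and $d=\min\{d_X,d_Z\}$. We assume $k=\dim N_Z/S_Z\ge1$.

The following are the problems of [GJS25], restricted to check weight $w$.

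> **CSS Minimum Distance at Weight $w$** ($\mathrm{CSSMinDist}^{(w)}$)
>
> **Instance:** Matrices $H_X,H_Z$ with $H_XH_Z^T=0$ and all rows of weight at most $w$, and an integer $t\geq 0$.
>
> **Output:** YES if $d\le t$, and NO otherwise.

In $\mathrm{MultGapCSSDist}^{(w)}_\gamma$, the NO instances are promised to have $d>\gamma t$. In $\mathrm{AddGapCSSDist}^{(w)}_{\tau,\epsilon}$, they are promised to have $d>t+\tau n^\epsilon$.

To *decode* a $Z$-error $e$ is to find an element of $e+S_Z$ from its syndrome, or equivalently from an arbitrary element of $e+N_Z$. The definition for $X$-errors is symmetric. Every general statement below also holds with $X$ and $Z$ exchanged.

### 2.2 Measuring qubits

To *$X$-measure* a set $K$ of qubits is to pass to the code on the other qubits with

$$S_X'=\{x\setminus K:x\in S_X\},\qquad S_Z'=\{z\in S_Z:z\cap K=\emptyset\}.$$

By duality, $N_X'=\{b\setminus K:b\in N_X\}$ and $N_Z'=\{a\in N_Z:a\cap K=\emptyset\}$. Measurements of disjoint sets commute.

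Call a measurement *$\lambda$-faithful* if:

- it preserves $k$, and the new distance satisfies $d/\lambda\le d'\le\lambda d$;
- a new logical operator of weight $t$ can be converted in polynomial time to an old one of weight at most $\lambda t$;
- decoding an old error of weight $t$ reduces in polynomial time to decoding a new error of weight at most $\lambda t$.

The factors multiply when measurements are composed. The next lemma is a quantitative form of the cleaning lemma of Bravyi and Terhal [BT09].

**Lemma 1.** *Suppose the $Z$-checks have weight at most four and each qubit lies in at most $27$ of them. Let $K$ be partitioned into parts of size at most $s<d$, with no $Z$-check meeting two parts. Then $X$-measuring $K$ is $(1+108s)$-faithful.*

*Proof.* An element of $N_X$ contained in $K$ splits along the parts into elements of $N_X$. These have weight less than $d$, so they lie in $S_X$. Hence restriction is an isomorphism $N_X/S_X\to N_X'/S_X'$. It does not increase weights, and it reduces the decoding of $X$-errors to the new code.

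Given $b'\in N'_X$, find $b\in N_X$ with $b\setminus K=b'$. If no $Z$-check meets both $b'$ and a part $K_i$, then $b\cap K_i\in N_X$, and we drop it from $b$. What remains has weight at most $(1+27s)|b'|$.

Call a vector $a$ *cleanable on $K_i$* if it is orthogonal to every element of $N_X$ contained in $K_i$. By duality, $a$ then agrees on $K_i$ with a sum of $Z$-checks that meet $K_i$. Adding this sum clears $K_i$, leaves the other parts unchanged, and adds at most $108s$ to the weight.

Every $a\in N_Z$ is cleanable on every part, and at most $|a|$ parts need clearing. So the inclusion $N_Z'/S_Z'\to N_Z/S_Z$ is an isomorphism, and $d_Z\le d_Z'\le(1+108s)d_Z$.

Finally, suppose we are given $e_0\in e+N_Z$. The vectors $e_0$ and $e$ fail to be cleanable on the same parts, and these parts meet $e$. For each such part, add the known vector $e_0\cap K_i$ to both. Then clear $K$ from both. The results differ by an element of $N_Z'$, and the one obtained from $e$ has weight at most $(1+108s)|e|$. Decoding it and subtracting the known vectors gives an element of $e+S_Z$. ∎

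## 3. Proof of Theorem 1

**Theorem 1.** *The following problems are NP-hard under Karp reductions:*

- *$\mathrm{CSSMinDist}^{(4)}$, and $\mathrm{MultGapCSSDist}^{(4)}_\gamma$ for some $\gamma>1$;*
- *$\mathrm{AddGapCSSDist}^{(4)}_{\tau,1/2}$ for some $\tau>0$;*
- *$\mathrm{MultGapCSSDist}^{(5)}_\gamma$ for every $\gamma\ge1$.*

*At weight four this holds already for $k=1$, and finding a minimum-weight logical operator is APX-hard.*

*Proof for weight four.* Let $G$ have $\nu$ vertices, $m$ edges, maximum degree at most three and no isolated vertex. Write $\mathrm{vc}(G)$ for its vertex cover number, and put $L=6\nu+4m+1$. We encode $G$ along one boundary of a planar surface code.

**The construction.** Take the grid points $(i,j)$ with $0\le i\le L$ and $-L<j\le0$. Include all horizontal grid edges, and the vertical ones with $0<i<L$. Divide the points $(1,0),\dots,(L-1,0)$ into intervals: one of six points for each vertex of $G$, and one of four points for each edge of $G$.

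On top of the interval of a vertex $v$, add a row of five unit squares, the *bump* of $v$. To the edges $e$ of $G$ at $v$, assign distinct grid edges $f_{v,e}$ among the first, third and fifth edges along the top of the bump.

For an edge $e=uv$ of $G$, let $g_1,g_2,g_3$ be the consecutive grid edges inside its interval. Introduce two *extra qubits* $a,a'$, with associated sets

$$E_a=\{f_{u,e},g_1,g_2\},\qquad E_{a'}=\{f_{v,e},g_2,g_3\}.$$

The qubits of the code are the grid edges and the extra qubits.

- The $Z$-checks are the sets $\{a\}\cup E_a$, together with the unit squares of the rectangle and of the bumps. Squares at the left and right ends have three edges.
- Each point $p$ with $0<i<L$ has an $X$-check. It contains the grid edges at $p$, and each extra qubit $a$ for which $E_a$ has an odd number of edges at $p$.

The checks commute. A point receives at most one extra qubit, and it receives one only if it has at most three grid edges. So all weights are at most four.

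**The logical operators.** Let $A$ be a set of extra qubits and $F$ a set of grid edges. Then $A\cup F\in N_Z$ exactly when

$$P=F+\sum_{a\in A}E_a$$

has even degree at every point with $0<i<L$. Adding squares reduces such a $P$ to the empty set or to the whole row $j=0$. Thus $k=1$, and $A\cup F$ is logical exactly when $P$ has an odd number of edges between every two consecutive columns. Every logical $X$-operator meets each of the $L$ rows of the rectangle, so $d_X\ge L$.

Let $A\cup F$ be logical, and let $U$ be the set of vertices of $G$ whose bump has a top edge in $P$. By parity, $P$ contains at least two vertical edges of each such bump. Hence $|P|\ge L+2|U|$.

The difference $|A|+|F|-|P|$ is a sum of contributions from the edges $e=uv$ of $G$.

- If $A$ contains neither extra qubit of $e$, the contribution is zero.
- If it contains just one, say $a$, the contribution is $4-2|P\cap E_a|$.
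- If it contains both, the contribution is $6-2|P\cap\{f_{u,e},f_{v,e},g_1,g_3\}|$.

Each contribution is at least $-2$, and is negative only if $U$ covers $e$. If $U$ leaves $m'$ edges uncovered, then

$$|A|+|F|\ge L-2m+2(|U|+m')\ge L-2m+2\,\mathrm{vc}(G).$$

Conversely, let $U$ be a minimum vertex cover. Let $P$ follow the row $j=0$, passing over the bumps of $U$. For each edge of $G$, choose one extra qubit $a$ with $E_a\subseteq P$. This attains the bound. Since $\mathrm{vc}(G)\le m$, we have $d_Z\le L\le d_X$, and therefore

$$d=L-2m+2\,\mathrm{vc}(G).$$

Both $d$ and $\sqrt n$ are $O(\nu)$, so Fact 1 gives the two gap statements.

Moreover, $d=O(\mathrm{vc}(G))$, and a logical operator of weight $d+\Delta$ yields a cover of size at most $\mathrm{vc}(G)+\Delta/2$. For a $Z$-operator, take $U$ and one end of each uncovered edge. For an $X$-operator, take one end of every edge. So the construction is an L-reduction, which proves APX-hardness. ∎

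*Proof for weight five.* We sparsify by copies and partial sums, a standard device (compare [SGI+24]), and then apply the reduction of [GJS25].

Let $H$ be a full-rank parity-check matrix of a code of length $n$ and distance $\delta$. Replace each bit by $n^2$ copies, joined in a chain by equality checks. Compute the $j$-th row of $H$ on the $j$-th copies, using one auxiliary bit for each partial sum. Then discard dependent rows.

The new matrix has row and column weights at most three. There are fewer than $n^2$ auxiliary bits, and they are determined by the other bits. So the new distance $\delta'$ satisfies $n^2\delta\le\delta'\le2n^2\delta$.

Take the hypergraph product with a repetition code of the same length, given by its chain of weight-two checks. By Fact 3, the result has check weight at most five and distance $\delta'$. Fact 2, with gap $2\gamma$, completes the proof. ∎

## 4. Approximating the distance at weight four

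All checks in this section are nonempty sets of at most four qubits, with no repetitions within a type. Two qubits are *adjacent* if they share a check, and distances between qubits refer to this graph. All implied constants are absolute.

### 4.1 Rigid qubits

Call a system of checks *closed* if:

- **(C1)** each qubit lies in at most $27$ checks of each type;
- **(C2)** whenever two checks of one type share at least two qubits, their sum is a disjoint union of checks of that type.

A qubit $q$ is *$Z$-removable* if the $Z$-checks avoiding $q$ span $\{z\in S_Z:q\notin z\}$. It is *rigid* if it is neither $X$-removable nor $Z$-removable. It is *heavy* if it lies in at least three checks of the same type.

The following proposition is the main step.

**Proposition 1.** *There is an absolute constant $C$ with the following property. In a closed system, let $R\ge1$ be an integer, and suppose that all qubits within distance $20R$ of a qubit $o$ are rigid. Then at most $C\sqrt R$ heavy qubits lie within distance $R$ of $o$.*

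We first record what rigidity gives locally.

**Lemma 2.** *Let $q$ be a rigid qubit of a closed system.*

- **(R1)** *Every family of $Z$-checks spanning $S_Z$ has at least two members containing $q$.*
- **(R2)** *Join two $Z$-checks through $q$ if they share another qubit. This graph has at least two components. In particular, for every $u\neq q$ some $Z$-check contains $q$ but not $u$. Also, if every $Z$-check through $q$ contains one of two other qubits $u,v$, then none of these checks contains both.*
- **(R3)** *A check consisting of rigid qubits has at least three qubits. Two distinct such checks of one type share at most two qubits, and if they share two, their sum is a check.*

*Proof.* If a spanning family has at most one member through $q$, its other members span the stabilizers avoiding $q$. This proves (R1).

Suppose the graph in (R2) were connected. By (C2), any two $Z$-checks through $q$ would differ by a sum of checks avoiding $q$. One check through $q$, together with the checks avoiding $q$, would then span $S_Z$, contrary to (R1).

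By (R2), a set of one or two rigid qubits meets some check of each type exactly once. So it is not a stabilizer. Together with (C2), this gives (R3). ∎

### 4.2 Corners

Fix a nonempty *base* $B$ of qubits and an integer $T$. The *level* of a qubit is its distance from $B$. In this subsection and the next, we assume that all qubits of level at most $T+10$ are rigid. Every qubit in the proofs lies in this range.

The *level* of a check is the least level of its qubits. Its qubits of that level form its *bottom*. The others, which are one level higher, form its *top*. We write $(a,b\mid c,e)$ for a check with bottom $\{a,b\}$ and top $\{c,e\}$.

A check is *up* at its bottom qubits and *down* at its top qubits. Every qubit of positive level has a down check. Commutation gives the following rule.

> **(∗)** If $c$ is down at $q$, and $c'$ has the other type and is up at $q$, then $c$ and $c'$ share exactly one more qubit. It has the same level as $q$.

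A check is *pointed* if its bottom is a single qubit. An *$X$-corner* is a qubit of positive level whose down checks all have type $X$, and $Z$-corners are defined likewise. For example, in the square-lattice surface code the balls around a qubit are squares, and these are their four corners.

By (∗), the bottom of a pointed $X$-check of positive level is an $X$-corner.

Conversely, let $x$ be down at an $X$-corner $q$. Every $Z$-check through $q$ is up at $q$, and so contains exactly one other top qubit of $x$. By (R2), at least two different top qubits occur in this way. Hence *every down check at a corner is pointed and has three top qubits*.

**Lemma 3.** *Consider levels at most $T+5$. If no pointed check has level $0$, then there are no pointed checks. If $|B|=1$, then each level has $O(1)$ pointed checks.*

*Proof.* By the remarks above, every $X$-corner of level $t$ is the end of a *ray*

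$$q_0,x_0,q_1,x_1,\dots,x_{t-1},q_t.$$

Here $q_i$ has level $i$, the qubits $q_1,\dots,q_t$ are $X$-corners, and $x_i=(q_i\mid q_{i+1},l_{i+1},r_{i+1})$ is an $X$-check. The same holds for $Z$-corners, and the first assertion follows.

For the second assertion, fix one of the $O(1)$ rays of length two. It suffices to show that its extensions of length $t$ have $O(1)$ different ends.

**Left and right.** Let $1\le i<t$. A $Z$-check through $q_i$ contains exactly one of $l_i,r_i$. It avoids the $X$-corner $q_{i+1}$, so it also contains exactly one of $l_{i+1},r_{i+1}$. Both of these partitions must equal the partition into components in (R2). We may therefore name the sides successively so that there is a $Z$-check

$$z_i\supseteq\{q_i,l_i,l_{i+1}\}.$$

By (R3), it is the only $Z$-check containing $q_i$ and $l_i$. The same holds on the right. For $i\geq2$, the qubits $l_i$ and $r_i$ have down checks of both types, so they are not corners.

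A *left check at step $i$* is an $X$-check containing $l_i$ but not $q_i$. One exists by (R2). Say that the left side is

- *open* at step $i$ if every left check has at least two qubits of level $i+1$;
- *blocked* at step $i$ if some left check is down at $l_i$.

A blocked side is not open. We establish five properties, all for steps $i\geq2$.

**(a)** *If the left side is blocked at step $i<t$, then $z_i$ has top $\{l_{i+1}\}$, and the left side is blocked at step $i+1$.*

By (∗), the blocking check gives $z_i$ a third bottom qubit. A left check at step $i+1$ must then meet the bottom of $z_i$, so it is down at $l_{i+1}$.

**(b)** *If $z_i$ has two top qubits, each of which has an up $Z$-check, then the left side is open at step $i$.*

A left check contains exactly one of these two qubits, and is down at it. By (∗), it has a second qubit of level $i+1$. Note that $l_{i+1}$ always has an up $Z$-check, namely one through $q_{i+1}$.

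**(c)** *Suppose the left side is open at step $i+1$. Then $z_i=(q_i,l_i\mid l_{i+1},c_{i+1})$ for some $c_{i+1}$, every left check at step $i+1$ has bottom $\{l_{i+1},c_{i+1}\}$, and the left side is open at step $i$.*

A left check $y$ at step $i+1$ is up at $l_{i+1}$ and has at least two top qubits. Applying (∗) to $z_i$ and $y$ gives the first two claims. A $Z$-check containing $c_{i+1}$ but not $l_{i+1}$ must meet the top of $y$, so it is up at $c_{i+1}$. Now apply (b).

**(d)** *If two rays first differ in $(x_i,q_{i+1})$, then at least one of them is blocked on the left at step $i+1$. Moreover, at least one side is open at step $i$.*

Use primes for the second ray. We have $x_i\ne x_i'$, because $q_{i+1}$ is the only top qubit of $x_i$ lying in no $Z$-check through $q_i$.

Suppose $l_{i+1}=l'_{i+1}$. By (R3), $x_i'$ avoids $q_{i+1}$, so it blocks the first ray.

Suppose instead that $l_{i+1}\ne l'_{i+1}$. Then $z_i=(q_i,l_i\mid l_{i+1},l'_{i+1})$, and the left side is open at step $i$ by (b). A left check $y$ at step $i$ contains one of these top qubits, say $l_{i+1}$. It avoids $q_{i+1}$, since otherwise it would be pointed and $l_i$ would be a corner. So $y$ blocks that ray.

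Finally, $x_i$ and $x_i'$ cannot agree on both sides, by (R3). A side on which they differ is open at step $i$, as we just saw.

**(e)** *Suppose two rays have length $h$, and the first is open on the left at step $h$. Then their ends are within distance five.*

Let the rays first differ in $(x_j,q_{j+1})$. We may assume $h\ge j+2$. By (c), the first ray is open on the left at all steps from $2$ to $h$. By (d) and its proof, $c_{j+1}=l'_{j+1}$, and the second ray is blocked at step $j+1$. By (a), $z_i'$ has top $\{l'_{i+1}\}$ for $j<i<h$.

We prove by induction that $c_i\in z_i'$ for $j<i<h$. This holds for $i=j+1$. Suppose it holds for some $i<h-1$, and let $y$ be a left check of the first ray at step $i$. It has bottom $\{l_i,c_i\}$ and two top qubits.

The check $y$ meets the top of $z_i$. Since $y$ is not pointed, it avoids $q_{i+1}$. So it also avoids $l_{i+1}$, as otherwise it would block the first ray. Hence $c_{i+1}\in y$.

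Next, we claim that $l_i\notin z_i'$. The qubits $l_i,r_i,c_i$ are distinct and have down $Z$-checks, so none of them is an $X$-corner. If $l_i\in z_i'$, the bottom of $z_i'$ is therefore $\{q_i',l_i,c_i\}$. Applying (∗) to $x_{i-1}$ and $z_i'$ gives $q_i'=q_i$, and so $z_i'=z_i$. This is impossible, because their tops have different sizes.

Since $y\cap z_i'$ contains $c_i$ and has even size, it follows that $l'_{i+1}\in y$. By (∗), $z'_{i+1}$ contains both top qubits of $y$, including $c_{i+1}$. This completes the induction. The qubit $c_{h-1}$ shares a check with $q_{h-2}$ and a check with $q'_{h-1}$, which proves (e).

**Counting the ends.** By (c) and (d), there is at most one ray of each length that is open on the left at its last step. Those of length at most $t$ are the initial segments of a single ray, the *left trunk*. There is likewise at most one right trunk.

Again by (c) and (d), a ray with neither side open has at most one continuation of each length. The possible continuations of a ray depend only on its last corner.

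If neither side is open at step $2$, we are done. Otherwise, take a ray of length $t$ and the last step at which one of its sides is open, say the left. Let $h$ be the length of the left trunk, which is at least that step. By (e), the corner of our ray at level $h$ is within distance five of the end of the trunk. So there are $O(1)$ choices for it.

If $h<t$, there are then $O(1)$ choices for the corner at level $h+1$. Neither side is open there, so that corner determines the end. ∎

### 4.3 Flat qubits

Call a qubit $u$ *flat* if it lies in exactly four checks and, for some $v\ne w$, they have the form

$$X:\ (u,v\mid\cdot,\cdot),\ \ (\cdot,\cdot\mid u,w),\qquad\qquad Z:\ (u,w\mid\cdot,\cdot),\ \ (\cdot,\cdot\mid u,v).$$

We call $v$ and $w$ the *partners* of $u$. A flat qubit is not heavy.

**Lemma 4.** *Let $M$ be $|B|$ plus the number of pointed checks of level at most $T+5$. Then all but $O(M)$ qubits of level at most $T$ are flat, and each of these levels has $O(M)$ qubits.*

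*Proof.* Call a check *regular* if:

- it has two bottom qubits and two top qubits;
- its top is the bottom of a check of the other type;
- no other check of its type has the same bottom.

**Claim.** *Let an $X$-check of positive level have bottom $\{u,v\}$, where $u$ lies in no pointed check. Then $u$ has down checks of both types. Every down $Z$-check at $u$ has top $\{u,v\}$ and is regular. If $x$ is a down $X$-check at $u$, then its top is $\{u,w\}$ with $w\ne v$, and every $Z$-check through $u$ contains exactly one of $v,w$.*

To prove the claim, note that $u$ is not a corner and that its down checks have at most two top qubits. By (∗), each down $Z$-check at $u$ has the form $z=(p,p'\mid u,v)$.

A $Z$-check containing $u$ but not $v$ is therefore up at $u$. Applying (∗) to it and $x$ shows that $x$ has top $\{u,w\}$ with $w\neq v$. Every up $Z$-check at $u$ contains $w$. By (R2), no $Z$-check through $u$ contains both $v$ and $w$.

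By commutation, $x$ contains exactly one of $p,p'$. Suppose another $Z$-check $z'$ has bottom $\{p,p'\}$. It avoids $u$ and $v$ by (R3), so commutation with $x$ forces $w\in z'$. Then $z+z'$ is a check containing $u,v,w$, a contradiction. So $z$ is regular, and the claim is proved.

**There are few defects.** A *defect* is a check that has at most two bottom qubits and is not regular.

At level $t$, let $p_t$ count the pointed checks and $g_t$ the regular checks. Let $b_t$ count the two-element bottoms, separately for each type. Then $g_t\le b_t$, and there are at most $p_t+27(b_t-g_t)$ defects at level $t$. The claim gives

$$b_{t+1}\le g_t+O(p_t+p_{t+1}).$$

Since $b_0=O(|B|)$, summing shows that for every $t\le T+4$,

$$b_{t+1}+\sum_{s\le t}(b_s-g_s)=O(M).\tag{1}$$

Thus there are $O(M)$ defects of level at most $T+4$.

**Away from defects, qubits are flat.** Consider a qubit at distance more than four from $B$ and from every defect. The following steps involve only checks through qubits within distance two of it. Call a qubit *live* if it is in the top of a regular check.

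(i) Let $u$ be live. Up to exchanging types, it is in the top $\{u,v\}$ of a regular $Z$-check, so the claim applies. The check $x$ in the claim is not a defect, so $\{u,w\}$ is the bottom of a $Z$-check. The claim then also applies with the types exchanged.

Thus $u$ has a regular up $X$-check $c=(u,v\mid e,f)$ and a regular up $Z$-check $c'=(u,w\mid e,g)$. Their tops share exactly one qubit, by commutation. The down $Z$-checks at $u$ have top $\{u,v\}$, and the down $X$-checks have top $\{u,w\}$. No check contains all of $u,v,w$.

(ii) A live qubit has no other up checks. Another up $X$-check $c''$ would contain $v$ by (∗). It would then avoid $e,f,w$, and commutation with $c'$ would force $g\in c''$. So $c+c''$ would be a check containing $e,f,g$, contradicting (i) at the live qubit $e$.

(iii) The qubit under consideration is live. Indeed, a qubit with an up check is live: by (∗), a down check of the other type has two top qubits, and so is regular. In general, take a down check at our qubit. Its bottom qubits have an up check and hence are live, so this check is regular by (ii).

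(iv) A live qubit $u$ has just one down check of each type. Take a down $Z$-check $z=(p,p'\mid u,v)$ and a down $X$-check $x=(p,p''\mid u,w)$. Another down $Z$-check $z'$ would avoid $p,p'$ by (R3), and would contain $p''$ by commutation with $x$. Then $z+z'$ would contain $p,p',p''$, contradicting (i) and (ii) at the live qubit $p$.

So our qubit is flat. By (C1), only $O(M)$ qubits of level at most $T$ are within distance four of $B$ or of a defect. Finally, level $t$ has at most $2b_t$ flat qubits, which is $O(M)$ by (1). ∎

### 4.4 Proof of Proposition 1

Take $B=\{o\}$ and $T=2R$. By Lemmas 3 and 4, there are $O(R)$ non-flat qubits of level at most $2R$. This bound still allows a long chain of heavy qubits. We improve it by a rank computation along one level.

Choose $t$ with $R<t\le2R$ such that level $t$ has $O(1)$ non-flat qubits. This level has $O(R)$ qubits in all. Let $F$ be the set of qubits of level at most $t$.

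Call a check of level $t$ *plain* if its bottom consists of two flat qubits, and let $m$ be the number of plain checks. All but $O(1)$ of the checks that meet both $F$ and its complement are plain.

Let $J$ be the graph on the plain checks in which two are joined when their bottoms intersect. By flatness, joined checks have different types and their bottoms share exactly one qubit. The graph $J$ has maximum degree at most two, and all but $O(1)$ of its vertices have degree two. So it consists of $O(1)$ paths and some number $\kappa$ of cycles.

**Case 1: $\kappa\ge\sqrt R$.** Some cycle has $O(\sqrt R)$ vertices. Let $B'$ be the union of their bottoms. Both partners of every qubit of $B'$ lie in $B'$, so every check meeting $B'$ meets it at least twice.

Now use $B'$ as the base, with $T=3R$. The required qubits are rigid, since $5R+10\le20R$. By Lemma 3 there are no pointed checks. By Lemma 4, only $O(\sqrt R)$ heavy qubits lie within distance $3R$ of $B'$. This region contains every qubit within distance $R$ of $o$.

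**Case 2: $\kappa<\sqrt R$.** Choose bases of $S_X$ and $S_Z$ from among the checks. By (R1), they include all four checks through any flat qubit, and hence all plain checks.

Let $a$ be the number of basis checks contained in $F$. Let $U_X,U_Z\le\mathbb F_2^F$ be the spans of these checks, by type. The bottoms of the plain $X$-checks lie in $U_Z^\perp$, and those of the plain $Z$-checks lie in $U_X^\perp$.

The dot product on $U_Z^\perp\times U_X^\perp$ has rank $|F|-a$. Its matrix on these bottoms is the biadjacency matrix of $J$. A path or an even cycle on $j$ vertices contributes at least $j/2-1$ to the rank over $\mathbb F_2$. Therefore

$$|F|-a\ \ge\ m/2-\kappa-O(1).$$

Write $\deg q$ for the number of basis checks containing $q$. Then

$$\sum_{q\in F}\deg q\ \le\ 4a+2m+O(1)\ \le\ 4|F|+4\kappa+O(1).$$

Each term on the left is at least four, by (R1). So only $O(\sqrt R)$ qubits of $F$ have degree greater than four.

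It remains to count the heavy qubits $q$ within distance $R$ of $o$ that have $\deg q=4$. Such a qubit lies in a check $z$ outside the bases. The expansion of $z$ uses a basis check $z'\ni q$, and replacing $z'$ by $z$ gives another basis.

By (R3), there is a qubit in $z'\setminus z$. It loses a basis check in the replacement, so by (R1) its degree was greater than four. It lies in $F$ and is adjacent to $q$. By (C1), there are only $O(\sqrt R)$ such qubits $q$. ∎

### 4.5 Proof of Theorem 3

**Theorem 3.** *There are absolute constants $d_0,\lambda$ and a polynomial-time algorithm with the following property. Given a CSS code with checks of weight at most four and $d\ge d_0$, it finds a $\lambda$-faithful sequence of single-qubit measurements, together with graphlike checks for the resulting code.*

The final checks are allowed to have weight greater than four.

*Proof.* We apply Lemma 1 a bounded number of times, with bounded values of $s$. We take $d_0>4$ large enough that its hypothesis $s<d$ holds each time.

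**Step 1: closing the system.** Replace the checks by all stabilizers of weight at most four that are inclusion-minimal among the nonzero stabilizers of their type. Every stabilizer of weight at most four is a disjoint union of these. So they generate the same code and satisfy (C2).

For (C1), we search for the new $Z$-checks through a qubit $q$, starting from $\{q\}$. A nonempty proper subset of such a check is not in $N_Z$, since $d>4$. So some input $X$-check meets this subset oddly, and one of its at most three remaining qubits must be added. The search has depth at most three, and hence at most $27$ outcomes.

**Step 2: removing qubits.** To remove a $Z$-removable qubit $q$, discard the $Z$-checks through $q$ and delete $q$ from the $X$-checks. The remaining checks generate the code obtained by $X$-measuring $q$. We remove $X$-removable qubits symmetrically. Removal preserves (C1) and (C2), and it creates no new adjacencies and no new heavy qubits. Removability is tested by Gaussian elimination.

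Fix $R$ with $C\sqrt R\le R/3$, and put $\rho=20R$. In the following procedure, distances are those at the end of Step 1. A *round* considers each original qubit $o$ in turn:

> If no qubit within distance $\rho+1$ of $o$ has yet been removed in this round, and some remaining qubit within distance $\rho$ of $o$ is removable, remove one such qubit.

The qubits removed in one round are pairwise non-adjacent. Since measurements commute, a round amounts to two applications of Lemma 1 with $s=1$. For the second application, note that after the $X$-measurements the shortened $X$-checks still span the $X$-stabilizers.

By (C1), a ball of radius $\rho+1$ has at most some constant number $D$ of qubits. Run $D+1$ rounds. For every $o$, there is a round in which nothing is removed from the ball of radius $\rho+1$ around $o$. When $o$ was considered in that round, all remaining qubits within distance $\rho$ of it were rigid. Removals only increase distances, so if $o$ survives, Proposition 1 applied to it at that moment.

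Consequently, in the final system, every qubit has at most $R/3$ heavy qubits within distance $R$. Join two heavy qubits if their distance in the final system is at most three, and call the components *clusters*. A cluster with more than $R/3$ qubits would have more than $R/3$ of them within distance $R$ of any one of them. So each cluster has at most $R/3$ qubits.

**Step 3: removing the clusters.** Let $K$ be the set of heavy qubits. Let $K'$ be the set of other qubits that share a $Z$-check with a qubit of $K$.

First $X$-measure $K$. Lemma 1 applies, with the clusters as parts.

Then $Z$-measure $K'$. Partition $K'$ by assigning each qubit to the cluster of an adjacent heavy qubit. The parts have bounded size. No $X$-check meets two parts, because different clusters are more than three apart. So Lemma 1 applies again.

It remains to exhibit graphlike checks. A $Z$-stabilizer avoiding $K$ is a sum of checks avoiding $K$ plus a sum of checks meeting $K$. The second sum avoids $K$, so it is contained in $K'$. Hence the final $Z$-stabilizers are spanned by the sets $z\setminus K'$, where $z$ is a $Z$-check avoiding $K$. Each remaining qubit lies in at most two of these.

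After $K$ is measured, each qubit lies in at most two $X$-checks. Now measure the qubits of $K'$ one at a time. If the qubit lies in one $X$-check, discard that check. If it lies in two, replace them by their sum. This gives generators of the $X$-stabilizers avoiding the qubit, and it never increases the number of $X$-checks through another qubit. ∎

### 4.6 Proof of Theorem 2

**Theorem 2.** *There is an absolute constant $\Gamma$ such that, given a CSS code with checks of weight at most four, one can in deterministic polynomial time*

- *find a logical operator of weight at most $\Gamma d$;*
- *decode every $X$-error and every $Z$-error of weight less than $d/\Gamma$.*

*In particular, $\mathrm{MultGapCSSDist}^{(4)}_\Gamma$ is solvable in polynomial time.*

*Proof.* Put $\Gamma=\max\{d_0,2\lambda^2\}$. Search all sets of fewer than $d_0$ qubits for a logical operator. If there is one, output a lightest one. In this case the only error of weight less than $d/\Gamma$ is zero.

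Otherwise apply Theorem 3. By Fact 4, we can find a logical operator of weight $d'\le\lambda d$ in the graphlike code. It converts to a logical operator of weight at most $\lambda^2d$ in the input code. An error of weight less than $d/\Gamma$ becomes an error of weight less than $d/(2\lambda)\le d'/2$, which Fact 4 decodes. ∎

Combining this with Theorem 1 gives the following.

**Corollary 1.** *Finding a minimum-weight logical operator of a CSS code given by checks of weight at most four is APX-complete.*

## 5. Discussion and outlook

### 5.1 What is the right constant?

The number of rounds in Theorem 3 is bounded by the size of a ball of large constant radius, and the loss is exponential in the number of rounds. So the algorithm is not practical as analyzed. The hardness factor in Theorem 1, on the other hand, is close to one. We do not know where the threshold lies.

### 5.2 Can the two distances be approximated separately?

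In [GJS25], taking the minimum of the distances of a classical code and its dual does not make constant-factor approximation easier. At weight four, taking the minimum of $d_X$ and $d_Z$ does. If $H_X$ is the sparse classical matrix from Section 3 and $H_Z=0$, then $d_Z$ is NP-hard to approximate within any constant, already at weight three. This obstruction requires $d_X$ to be small. When $d\ge d_0$, the proof of Lemma 1 controls each of the two distances, and our algorithm approximates both.

### 5.3 What happens for general stabilizer codes?

Suppose a stabilizer code has generators $(A\mid B)$ of weight at most four that use only $I$, $X$ and $Z$. Its standard double [KP13], with $H_X=[A:B]$ and $H_Z=[B:A]$, has check weight at most four and distance between $d$ and $2d$. So the distance of these codes can also be approximated within a constant factor. We have not proved this for generators that act on one qubit by all three Pauli operators. Such a qubit may lie in only three checks, as at a twist defect, and the degree count in Section 4.4 no longer applies.

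## A. Appendix: results used

**Fact 1** [AlK00, BK99]. Minimum vertex cover is APX-complete on graphs of maximum degree three. There is $\eta>0$ such that, given such a graph on $\nu$ vertices and an integer $s$, it is NP-hard to distinguish $\mathrm{vc}(G)\le s$ from $\mathrm{vc}(G)>s+\eta\nu$.

**Fact 2** [CW12, AuK14]. For every constant $\gamma\geq1$, it is NP-hard under Karp reductions to distinguish binary linear codes of distance at most $t$ from those of distance greater than $\gamma t$.

**Fact 3** [TZ14]. Let $H_1,H_2$ be full-rank parity-check matrices of nonzero codes with distances $d_1,d_2$. The CSS code with

$$H_X=[H_1\otimes I:I\otimes H_2^T],\qquad H_Z=[I\otimes H_2:H_1^T\otimes I]$$

has distance $\min\{d_1,d_2\}$.

**Fact 4** (the methods of [BVC+17] and [DKLP02]). For a graphlike code, one can in polynomial time find a minimum-weight logical operator and decode all errors of weight less than $d/2$.

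To recall why, regard the $X$-checks as vertices and the qubits as edges, with one extra vertex supplying any missing endpoints. Then $N_Z$ is the cycle space. A cycle is logical exactly when it has odd intersection with some vector $b$ of a fixed basis of $N_X$. For each $b$, a lightest such cycle is found by shortest paths in the double cover defined by $b$. Decoding is a minimum $T$-join problem, which is solved by matching.
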